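# The Optimal Complexity of Fixed-Point Methods with Delayed Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen-Trung and Tran-Dinh recently introduced a single error condition for delayed, aggregated and stochastic evaluations of a co-coercive operator. It involves a gain $\theta$, a delay $\tau$ and a forgetting rate $\kappa$, and their accelerated method is slowed down by a factor of order $\theta+\tau$. We ask how much of this slowdown is forced by the condition. We construct a method whose slowdown is
$$\Lambda=1+\min\Big\{\sqrt{\theta\tau/\kappa},\ \ \tau+\frac{\log(2+\theta\tau\kappa)}{\log(1/(1-\kappa))}\Big\},$$
which is only logarithmic in $\theta$ for large $\theta$. When $\kappa\tau\le\max\{1,\theta\}$, no deterministic or randomized method improves on $\Lambda$ by more than an absolute constant. This range contains the delay-free case and the three settings for which the condition was designed. For all other parameters, $\Lambda$ is optimal within a factor $\sqrt{\log K}$ after $K$ queries. That factor cannot be dropped: for $\kappa=1$, we gain the square root of a logarithm with a method that allows the oracle error to grow exponentially for limited periods.

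## 1 Introduction

**(a) Problem statement.** We seek a root of an operator $G:\mathbb R^p\to\mathbb R^p$, starting from a given point $y^0$. Taking $G=\mathbb I-F$ covers fixed points of a nonexpansive map $F$. Our setting is that of [14].

**Assumption 1.** There is a point $x^\star$ with $Gx^\star=0$ and $\|y^0-x^\star\|\le R$. For some $\beta>0$, $\bar\beta\ge0$ and a function $\mathcal D\ge0$ that vanishes on the diagonal,
$$\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2+\bar\beta\,\mathcal D(x,y)\qquad\text{for all }x,y.$$

At step $k$, a method queries $y^k$ and receives $\widetilde G^k=Gy^k+e^k$. We write $\mathbb E_k$ for the expectation conditional on the history up to and including $y^k$. The errors obey the following condition from [14, Definition 1].

**Definition 1.** Fix $\kappa\in(0,1]$, an integer $\tau\ge1$, and $\Theta,\hat\Theta\ge0$, with $\hat\Theta=0$ if $\bar\beta=0$. An oracle is *admissible* if there are random variables $\Delta_k\ge0$ such that $\mathbb E_k\|e^k\|^2\le\mathbb E_k\Delta_k$ and
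$$\mathbb E_k\Delta_k\le(1-\kappa)\Delta_{k-1}+\sum_{l=k-\tau+1}^{k}\big[\Theta\|Gy^l-Gy^{l-1}\|^2+\hat\Theta\,\mathcal D(y^l,y^{l-1})\big].\tag{1}$$
Here $\Delta_{-1}=0$ and $y^l=y^0$ for $l<0$.

The condition in [14] also allows a rapidly decaying additive term. Remark 1 shows that it does not affect the leading order. The two gains enter our results only through
$$\theta:=\Theta+\hat\Theta\beta/\bar\beta,$$
where the second term is absent if $\bar\beta=0$. We assume $\theta>0$.

**(b) Motivation.** With exact evaluations, the best residual after $K$ queries has order $R/(\beta K)$ [13,15]. Under Definition 1, the method of [14] loses a factor of order $\theta+\tau$, with constants that deteriorate as $\kappa\to0$.

The error in (1) is produced by the method's own movement. A method may therefore move slowly, stop until the oracle forgets, or alternate between fast movement and rest. It is natural to ask which of these is best, and what rate it gives. Lower bounds for constant delays do not answer this. For example, when $\tau=1$ and $\theta<1$, condition (1) need not permit even a one-step delay. We will see that it still forces a slowdown of order $\sqrt{\theta/\kappa}$.

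**(c) Our contributions.** Let $\Lambda$ be as in the abstract.

1. For all parameters, a *ramp-and-hold* version of Halpern's iteration attains the residual $\mathcal O(\Lambda R/(\beta K))$ (Theorem 1).
2. Every randomized method has worst-case residual $\Omega(\Lambda R/(\beta K))$ if $\kappa\tau\le\max\{1,\theta\}$. Otherwise, the same bound holds with a loss of $\sqrt{\log K}$ (Theorem 2).
3. For $\kappa=1$ and $\theta\le\tau/2$, the slowdown can be reduced to $1+\sqrt{\theta\tau/\log(\tau/\theta)}$ (Theorem 3). For example, if $\kappa=\theta=1$ and $K=\tau^2$, then the optimal slowdown has order exactly $\sqrt{\tau/\log\tau}$.

***Algorithmic and analysis highlights.*** The upper bound rests on an identity: crossing a segment in $m$ equal steps divides the total of $\langle Gy^l-Gy^{l-1},y^l-y^{l-1}\rangle$ by exactly $m$, however nonlinear $G$ is. The lower bound uses an oracle that withholds each new direction for as long as (1) permits. Forcing a direction out enlarges the oracle's error budget. We show that doing so too often makes the budget grow exponentially, which is impossible on a hard instance whose signals are bounded.

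**(d) Related work and comparison.**

*(i) Accelerated fixed-point methods.* Our outer recursion is Halpern's iteration [10], whose sharp rate is due to Lieder [13]. We analyze it with a Lyapunov function of the type used by Diakonikolas [7]. The closest upper bounds are those of [14] and, for delay-free variance-reduced estimators, those of [3,18].

*(ii) Recursive error bounds.* The case $\tau=1$ of (1) is familiar from variance reduction and compression [12,16,17]. There, the factor $\sqrt{\theta/\kappa}$ appears in the stepsize of nonconvex gradient descent. Waiting out a delay is standard [1], and repeated compression at one point is used in [11]. Our method combines waiting with slow movement.

*(iii) Lower bounds.* Constant delays are treated in [1] for convex minimization, where [9] gives a nearly matching method that never idles. They are treated in [5] for monotone variational inequalities. We use the random-frame technique [4], and our hard operator has flat gates and a radial projection, like the one in [5]. The oracle's release rule resembles lazy aggregation [6]. The new ingredient is the count of releases in Lemma 3. We know of no earlier lower bound for Definition 1 beyond those obtained by embedding a particular oracle, such as a constant delay.

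**(e) Paper outline.** Section 2 fixes notation. Sections 3, 4 and 5 prove the three main results, and Section 6 specializes them to concrete oracles. Two technical lemmas are proved in the appendices.

## 2 Background and Mathematical Tools

### 2.1 Basic concepts

**(a) Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if this holds in both directions. For a random vector $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Put
$$\rho:=1-\kappa,\qquad \lambda:=\log(1/\rho),\qquad W:=\theta\tau/\kappa,\qquad M:=\tau+1/\kappa .$$
For $\kappa=1$ we use the conventions $1/\lambda=0$ and $0^0=1$. Then $1/\lambda\le1/\kappa\le1+1/\lambda$, and
$$\Lambda=1+\min\big\{\sqrt W,\ \tau+\lambda^{-1}\log(2+\kappa^2W)\big\}.$$
Throughout, $K_0:=C_0(\Lambda+M\log M)$ for a sufficiently large absolute constant $C_0$.

**(b) Minimax residual.** A *method* knows all the constants and chooses each $y^k$ as a measurable function of a random seed and the earlier answers. We define
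$$\mathcal E_K:=\inf_{\text{methods}}\ \sup\ \|Gy^K\|_{L^2}.$$
The supremum is over all dimensions, all pairs $(G,\mathcal D)$ satisfying Assumption 1, and all admissible oracles.

**(c) Resolvents.** Let $G$ be co-coercive and $\eta>0$. Both $\mathcal J=(\mathbb I+\eta G)^{-1}$ and $\mathbb I-\mathcal J$ are nonexpansive. The operator $(\mathbb I-\mathcal J)/\eta=G\circ\mathcal J$ is $\eta$-co-coercive and has the same roots as $G$; see [2, Chapter 23].

### 2.2 The memory kernel

Let $q_l:=\beta^{-1}\langle Gy^l-Gy^{l-1},y^l-y^{l-1}\rangle\ge0$. By Assumption 1, the bracket in (1) is at most $\theta q_l$. Unrolling (1) gives
$$\mathbb E\|e^k\|^2\le\sum_{l=1}^kw_{k-l}\,\mathbb Eq_l,\qquad\text{where}\quad w_j:=\theta\sum_{i=0}^{\min\{j,\tau-1\}}\rho^{\,j-i}.\tag{2}$$
The kernel $w$ has total mass $W$ and satisfies
$$w_j\ge\theta\rho^j\min\{j+1,\tau\}\quad(j\ge0),\qquad w_j\ge\tfrac\theta2\min\{j+1,1/\kappa\}\quad(j<\tau).\tag{3}$$
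The second bound holds because $w_j=\theta(1-\rho^{j+1})/\kappa$ for $j<\tau$.

## 3 The Ramp-and-Hold Method

### 3.1 The method

Given $t_0\ge1$, set $i_0:=\lceil4t_0\log t_0\rceil$ and $t_i:=t_0+\frac12[i-i_0]_+$ for $i\ge-1$. The outer recursion starts at $x^0=y^0$ and reads
$$x^{i+1}:=\frac{1}{t_i+1}x^0+\frac{t_i}{t_i+1}\Big(x^i-\frac\beta2\hat g^i\Big),\tag{4}$$
where $\hat g^i$ is an estimate of $Gx^i$.

To produce these estimates, let $m$ be the least positive integer with
$$9W\rho^{[m-\tau]_+/2}\le m^2,\tag{5}$$
and take $t_0:=\max\{1,M/m\}$ and $x^{-1}:=x^0$. Block $i\ge0$ consists of $3m$ queries.

- **Ramp.** Move from $x^{i-1}$ to $x^i$ in $m$ equal steps, querying after each step.
- **Hold.** Query $x^i$ another $m$ times.
- **Read.** Query $x^i$ another $m$ times, and let $\hat g^i$ be the mean of these last $m$ answers.

### 3.2 Key property of the outer recursion

Define
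$$\hat e^i:=\hat g^i-Gx^i,\qquad Q_i:=\beta^{-1}\langle Gx^i-Gx^{i-1},x^i-x^{i-1}\rangle.$$
Let $\nu_0:=1$ and $\nu_{i+1}:=\nu_i(t_i+1)/t_{i-1}$. These weights satisfy
$$\nu_{i+1}/\nu_i\le1+3/(2t_0)\le5/2.\tag{6}$$
The next lemma, proved in Appendix A, holds however the estimates are obtained.

**Lemma 1.** *Let $G$ be $\beta$-co-coercive with a root within distance $R$ of $x^0$. Run (4) with any $t_0\ge1$ and square-integrable estimates. Let $N\ge\max\{1,2i_0\}$, and suppose that for some $S\ge0$,*
$$\sum_{i=0}^{N-1}\nu_{i+1}\mathbb E\|\hat e^i\|^2\le\sum_{i=1}^{N}\nu_i\,\mathbb EQ_i+S.\tag{7}$$
*Then $\nu_N\ge N^2/16$ and*
$$\mathbb E\|Gx^N\|^2\le\frac{288R^2}{\beta^2N^2}+\frac{4S}{\nu_N}.$$

### 3.3 Main result 1: Convergence rate and iteration-complexity

**Theorem 1.** *Under Assumption 1, for every admissible oracle, the ramp-and-hold method satisfies $m\lesssim\Lambda$ and*
$$\|Gx^N\|_{L^2}\le\frac{17R}{\beta N}\qquad\text{for all }N\ge\max\{1,2i_0\}.$$
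*Consequently, $\mathcal E_K\lesssim\Lambda R/(\beta K)$ for $K\ge K_0$, and a residual $\epsilon$ is reached within $\mathcal O\big(K_0+\Lambda R/(\beta\epsilon)\big)$ queries.*

*Proof.* **Step 1: The size of $m$.** Inequality (5) holds for $m=\lceil3\sqrt W\rceil$. It also holds for
$$m=\tau+\big\lceil3/\kappa+2\lambda^{-1}\log(2+\kappa^2W)\big\rceil,$$
since its left side is then at most $9/\kappa^2$. As $1/\kappa\le1+1/\lambda$, we obtain $m\lesssim\Lambda$.

**Step 2: Verification of (7).** All second moments are finite, by induction from (2). We have $q_l=0$ outside the ramps. On the ramp of block $i$, every increment equals $(x^i-x^{i-1})/m$. The operator values therefore telescope:
$$\sum_{l\in\text{ramp }i}q_l=Q_i/m.\tag{8}$$

Let $l$ be a ramp step of block $i$, and let $k$ be a reading step of block $i'\ge i$. Then $j:=k-l>m+3m(i'-i)$. By (6) and $mt_0\ge M$, this gives $\nu_{i'+1}\le\frac52\nu_ie^{j/(2M)}$. Jensen's inequality for the mean of the $m$ readings, together with (2) and (8), now yields
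$$\sum_{i'<N}\nu_{i'+1}\mathbb E\|\hat e^{i'}\|^2\le\Big(\frac{5}{2m^2}\sum_{j>m}w_je^{j/(2M)}\Big)\sum_{i=1}^N\nu_i\,\mathbb EQ_i.$$
Since $\rho e^{1/(2M)}\le\sqrt\rho$ and $1-\sqrt\rho\ge\kappa/2$,
$$\sum_{j>m}w_je^{j/(2M)}\le\theta\tau\sqrt e\sum_{t\ge[m-\tau]_+}\rho^{t/2}\le2\sqrt e\,W\rho^{[m-\tau]_+/2}.$$
Because $5\sqrt e<9$, the choice (5) gives (7) with $S=0$.

**Step 3: Conclusion.** Lemma 1 gives the bound on $\|Gx^N\|_{L^2}$. The point $x^N$ costs $3mN$ queries, and $mi_0\le m+4M\log M$. Thus, for $K\ge K_0$, we may output $x^N$ with $N=\lfloor K/(3m)\rfloor$. $\square$

**Remark 1 (Additive errors).** In [14], the right side of (1) has an extra term $\sigma_k^2$, and the rates assume $\sum_kk^2\sigma_k^2<\infty$. Fix all parameters. For $i>i_0$, the weight $\nu_{i+1}$ is proportional to $t_i(t_i+\frac12)(t_i+1)$. Hence (7) holds with
$$S=\mathcal O\Big(\sum_{l<3mN}(l+1)^3\sigma_l^2\Big)=o(N),$$
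by Kronecker's lemma. The extra term thus contributes only $o(1/N^2)$ to the squared residual.

## 4 A Lower Bound for All Methods

We will use the condition
$$\kappa\tau\le\max\{1,\theta\}.\tag{C}$$
Set $\Lambda_K:=\Lambda$ if (C) holds, and $\Lambda_K:=1+\Lambda/\sqrt{\log K}$ otherwise.

### 4.1 The hard operator

After translation and scaling, we may take $y^0=0$, $R=1$ and $\beta=1/4$. Let $v_1,\dots,v_N$ be orthonormal, and let $\Pi$ be the projection onto the centered ball of radius $2$. Put
$$b:=N^{-1/2},\qquad\delta:=\frac b{4N},\qquad\phi(t):=\min\Big\{\Big(1-\frac1{4N}\Big)[t-\delta]_+,\ b\Big\}.$$
Let $s_j(x):=\phi(\langle v_j,\Pi x\rangle)$ for $j<N$, and let $s_N:=0$. Define
$$G_\ell x:=x-bv_1-\sum_{j<\ell}s_j(x)v_{j+1},\qquad G:=G_N.$$

**Lemma 2.** *The operator $G$ is $\frac12$-co-coercive, has a root in the unit ball, and satisfies $\|Gx-Gy\|\ge\|x-y\|/(4N)$. If $\langle v_N,\Pi x\rangle\le\delta$, then $\|Gx\|\ge1/(2N)$.*

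*Proof.* The map $\mathbb I-G$ is a $(1-\frac1{4N})$-contraction with values in the unit ball. This proves the first three claims, and also the last one when $\|x\|>2$.

For $\|x\|\le2$, put $\xi_j=\min\{\langle v_j,x\rangle,b\}$ and $g_j=\langle v_j,Gx\rangle$. Since $\phi(t)\ge\min\{t,b\}-2\delta$, we have
$$\xi_1\ge b-|g_1|,\qquad \xi_{j+1}\ge\xi_j-2\delta-|g_{j+1}|.$$
Summing and using $\xi_N\le\delta$ gives $\sum_j|g_j|\ge b/2$. Hence $\|Gx\|\ge b/(2\sqrt N)=1/(2N)$. $\square$

Take $\mathcal D(x,y)=(\beta/\bar\beta)\|Gx-Gy\|^2$ if $\bar\beta>0$, and $\mathcal D=0$ otherwise. Assumption 1 holds, and the bracket in (1) equals $\theta\|Gy^l-Gy^{l-1}\|^2$. An oracle is therefore admissible if it always satisfies
$$\|e^k\|^2\le\sum_{l=1}^kw_{k-l}\|Gy^l-Gy^{l-1}\|^2,\tag{9}$$
because the right side can serve as $\Delta_k$.

### 4.2 Key property of the kernel

In the next lemma, $d_k$ will be a lower bound on the change of $G$ at step $k$. The numbers $r_i$ will be the times at which new directions are released. The proof is in Appendix B.

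**Lemma 3.** *Let $K\ge K_0$ and $d_1,\dots,d_K\ge0$, and put $B_k=\sum_{l=1}^kw_{k-l}d_l^2$. Suppose that integers $0=r_0<r_1<\dots<r_J\le K$ and numbers $u_1,\dots,u_J>0$ satisfy*
$$\sum_{r_{i-1}<k\le r_i}d_k\ge\tfrac12\sqrt{u_i},\qquad B_{r_i}\le u_i,\qquad\frac{\max_ju_j}{\min_ju_j}\le K^{12}\tag{10}$$
*for every $i$. Then $J\le C_1K/\Lambda_K$ for an absolute constant $C_1$.*

### 4.3 Main result 2: The lower bound

**Theorem 2.** *For every $K\ge K_0$, we have $\mathcal E_K\gtrsim\Lambda_KR/(\beta K)$. In particular, under* (C),
$$\mathcal E_K\asymp\frac{\Lambda R}{\beta K}.$$

*Proof.* Fix a method. Let $N:=\min\{K,\lfloor C_1K/\Lambda_K\rfloor\}+2$, and draw the orthonormal frame $(v_j)$ uniformly at random in $\mathbb R^p$.

**Step 1: A simulated run.** We maintain a level $\ell_k$. Initially $\ell_0=1$, and the first answer is $G_1y^0=Gy^0$. At step $k\ge1$, write $\ell=\ell_{k-1}$ and set
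$$d_k:=\max\Big\{\tfrac12|s_\ell(y^k)-s_\ell(y^{k-1})|,\ \tfrac1{4N}\|y^k-y^{k-1}\|\Big\}.$$
Let $B_k$ be as in Lemma 3. If $s_\ell(y^k)^2>B_k$, set $\ell_k=\ell+1$ and call step $k$ a *release*. Otherwise, set $\ell_k=\ell$. The answer is $G_{\ell_k}y^k$.

Put $z^k:=G_\ell y^k-G_\ell y^{k-1}$. Call step $k$ *generic* if
$$|\langle v_j,\Pi y^k\rangle|\le\delta/2\quad\text{and}\quad|\langle v_j,z^k\rangle|\le\tfrac12\|z^k\|\qquad\text{for all }j>\ell.$$
The event $\{\ell_{k-1}=\ell\}$ is determined by the seed and $v_1,\dots,v_\ell$. On this event, so are $y^k$ and $z^k$. Given these data, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $p-N$. By Chebyshev's inequality, the probability that some step $k\le K$ is not generic is at most
$$KN(16\delta^{-2}+4)/(p-N).$$
Choose $p$ so that this is at most $1/2$.

**Step 2: Admissibility.** Suppose that steps $1,\dots,k$ are generic. For $j>\ell$, the function $s_j$ then vanishes at both $y^k$ and $y^{k-1}$. Hence
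$$Gy^k-Gy^{k-1}=z^k-\big(s_\ell(y^k)-s_\ell(y^{k-1})\big)v_{\ell+1},$$
where the last term is absent if $\ell=N$. Genericity gives $\|z^k-tv_{\ell+1}\|^2\ge\frac34t^2$ for every real $t$. Together with Lemma 2, this shows that $\|Gy^k-Gy^{k-1}\|\ge d_k$, and the same holds at all earlier steps.

At a release, the answer is exact. At any other step, its squared error is $s_\ell(y^k)^2\le B_k$. In both cases (9) holds.

The actual oracle follows the simulation while all steps are generic, and answers exactly from the first non-generic step onward. It is admissible for every frame.

**Step 3: Counting releases.** Suppose that all steps up to $K$ are generic. Let $r_1<\dots<r_J$ be the releases among them, and put $r_0=0$. Then
$$\langle v_i,\Pi y^{r_{i-1}}\rangle\le\delta/2,\qquad\langle v_i,\Pi y^{r_i}\rangle>\delta.$$
Thus $s_i(y^{r_{i-1}})=0$ and $\|y^{r_i}-y^{r_{i-1}}\|\ge\delta/2$. The first two conditions in (10) follow with
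$$u_i:=\max\{s_i(y^{r_i}),\ \delta/(4N)\}^2.$$
The ratio in (10) is at most $256N^4\le K^{12}$.

Lemma 3 now gives $J\le N-2$, so the level stays below $N$. Since step $K$ is generic, Lemma 2 yields $\|Gy^K\|\ge1/(2N)$. This happens with probability at least $1/2$. Hence some fixed frame has $\mathbb E\|Gy^K\|^2\ge1/(8N^2)$, and $N\lesssim K/\Lambda_K$ completes the proof. $\square$

## 5 A Faster Method for Long Windows

One might expect the factor $\sqrt{\log K}$ in Theorem 2 to be a defect of the proof. We show that it is not. Throughout this section $\kappa=1$, so that $w_j=\theta$ for $j<\tau$ and $w_j=0$ afterward. We scale the problem so that $\beta=1$.

### 5.1 Bursts

Assume for now that $\theta\tau\ge1$ and that $Z:=\tau/\theta$ exceeds a large absolute constant. Set
$$m:=\big\lceil\sqrt{80\,\theta\tau/\log Z}\,\big\rceil,\qquad n:=\lfloor\tau/m\rfloor,\qquad\zeta:=\theta/m.$$
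Then $m\le2\sqrt{\theta\tau}$, so $n\ge Z^{1/4}$ is large. Moreover,
$$\zeta n\le\theta\tau/m^2\le\tfrac1{20}\log n.\tag{11}$$

Let $Hz=Gz+\alpha(z-c)$, where $0<\alpha\le1$ and $c$ is a known point. A *burst on $H$ from $z^0$* first queries $z^0$ exactly $\tau+1$ times, which erases the oracle's memory. It then performs the $n$ updates
$$z^{i+1}=z^i-\tfrac14(Hz^i+f^i),$$
where $f^i$ is the error of the latest answer at $z^i$. Each move is made in $m$ equal steps. A burst costs at most $3\tau$ queries. The points $z^0$ and $c$ may be random and square-integrable.

**Lemma 4.** *Let $z_H$ be the root of $H$. A burst satisfies*
$$\|Hz^n\|_{L^2}^2\le\big(e^{-\alpha n/8}+16\alpha^{-1}n^{-0.9}\big)\|Hz^0\|_{L^2}^2,\tag{12}$$
$$\|z^n-z_H\|_{L^2}\le e^{-\alpha n/8}\|z^0-z_H\|_{L^2}+8\alpha^{-1}n^{-0.45}\|Hz^0\|_{L^2}.\tag{13}$$

*Proof.* The operator $H$ is $\frac12$-co-coercive and $\alpha$-strongly monotone. Put $h^i=Hz^i$ and $P_i=\langle h^i-h^{i-1},z^i-z^{i-1}\rangle$. Expanding the square and using $\|h^{i+1}-h^i\|^2\le2P_{i+1}$, we get
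$$\begin{aligned}\|h^{i+1}\|^2&=\|h^i\|^2-8P_{i+1}-2\langle h^{i+1}-h^i,f^i\rangle+\|h^{i+1}-h^i\|^2\\&\le\|h^i\|^2-4P_{i+1}+\|f^i\|^2.\end{aligned}\tag{14}$$

Let $S_i=\sum_{l=1}^i\mathbb EP_l$. By (2) and the ramp identity (8), we have $\mathbb E\|f^i\|^2\le\zeta S_i$. Summing (14) gives $S_i\le\mathbb E\|h^0\|^2+\zeta\sum_{l<i}S_l$, and hence $S_i\le e^{\zeta n}\mathbb E\|h^0\|^2$. By (11),
$$\mathbb E\|f^i\|^2\le n^{-1}e^{2\zeta n}\,\mathbb E\|h^0\|^2\le n^{-0.9}\,\mathbb E\|h^0\|^2.\tag{15}$$

Strong monotonicity gives $4P_{i+1}\ge\frac\alpha4\|h^i+f^i\|^2\ge\frac\alpha8\|h^i\|^2-\|f^i\|^2$. Thus (14) implies
$$\|h^{i+1}\|^2\le(1-\alpha/8)\|h^i\|^2+2\|f^i\|^2,$$
and (12) follows from (15). Finally, $\mathbb I-\frac14H$ is Lipschitz with constant $(1-3\alpha/8)^{1/2}\le1-\alpha/8$. The triangle inequality in $L^2$ and (15) give (13). $\square$

The error bound grows exponentially during a burst. We can afford this if the burst starts from a small residual. The next lemma arranges such a start by regularization, a standard device for reducing residuals [8].

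**Lemma 5.** *Let $\eta=n/40$ and $\mathcal J=(\mathbb I+\eta G)^{-1}$. Given square-integrable points $x$ and $z^0$, one can compute with at most $18\tau$ queries a point $\hat z$ such that*
$$\|\hat z-\mathcal Jx\|_{L^2}\le\tfrac1{10}\|z^0-\mathcal Jx\|_{L^2}.$$

*Proof.* Write $D=\|z^0-\mathcal Jx\|_{L^2}$, and define
$$H_0z=Gz+(z-x)/\eta,\qquad H_1z=H_0z+n^{-0.6}(z-z^0).$$
The root of $H_0$ is $\mathcal Jx$, so $\|H_1z^0\|_{L^2}\le2D$.

Run five consecutive bursts on $H_1$ from $z^0$, ending at $z'$. Since $n$ is large, (12) gives
$$\|H_1z'\|_{L^2}\le2(17n^{-0.3})^{5/2}D\le n^{-0.6}D.$$
By strong monotonicity, $\|z'-z_{H_1}\|_{L^2}\le D$. The point $z_{H_1}$ is the image of $z^0$ under a resolvent of $H_0$. It therefore lies within $L^2$-distance $D$ of both $z^0$ and $\mathcal Jx$. It follows that
$$\|z'-\mathcal Jx\|_{L^2}\le2D,\qquad\|H_0z'\|_{L^2}\le3n^{-0.6}D.$$
Now run one burst on $H_0$ from $z'$. By (13), its output has error at most $(2e^{-5}+0.6\,n^{-0.05})D\le D/10$. $\square$

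### 5.2 Main result 3: A logarithmic gain

**Theorem 3.** *Suppose that $\kappa=1$, $\theta\le\tau/2$ and $K\ge K_0$. Then*
$$\mathcal E_K\lesssim\Big(1+\sqrt{\frac{\theta\tau}{\log(\tau/\theta)}}\Big)\frac R{\beta K}.$$

*Proof.* If $\theta\tau<1$, or if $Z$ is at most the constant of Section 5.1, then Theorem 1 suffices. Otherwise, apply (4) with $t_0=1$ to the $\eta$-co-coercive operator $A=(\mathbb I-\mathcal J)/\eta$, with $\eta$ in place of $\beta$.

Set $\hat g^{-1}=0$. At outer step $i$, apply Lemma 5 with $x=x^i$ and $z^0=x^i-\eta\hat g^{i-1}$, and let $\hat g^i=(x^i-\hat z)/\eta$. The errors $\hat e^i=\hat g^i-Ax^i$ satisfy $\|\hat e^i\|_{L^2}\le\frac1{10}\|Ax^i-\hat g^{i-1}\|_{L^2}$. Hence, with $Q_i$ now defined from $A$,
$$\mathbb E\|\hat e^0\|^2\le\tfrac1{100}\|Ax^0\|^2,\qquad\mathbb E\|\hat e^i\|^2\le\tfrac1{50}\big(\mathbb EQ_i+\mathbb E\|\hat e^{i-1}\|^2\big).$$
By (6), the left side $X$ of (7) obeys
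$$X\le\tfrac1{40}\|Ax^0\|^2+\tfrac1{20}\sum_{i=1}^N\nu_i\mathbb EQ_i+\tfrac1{20}X.$$
So (7) holds with $S=\|Ax^0\|^2\le R^2/\eta^2$. Lemma 1 gives $\|Ax^N\|_{L^2}\lesssim R/(\eta N)$.

Finally, starting from $x^N$, apply Lemma 5 another $\lceil\log\eta\rceil$ times with $x=x^N$. Since $x^N-\mathcal Jx^N=\eta Ax^N$, the output $y$ satisfies $\|y-\mathcal Jx^N\|_{L^2}\le\|Ax^N\|_{L^2}$. As $G$ is $1$-Lipschitz and $G\mathcal Jx^N=Ax^N$, we get $\|Gy\|_{L^2}\le2\|Ax^N\|_{L^2}$.

The total cost is at most $18\tau(N+\lceil\log\eta\rceil)$ queries. For $K\ge K_0$ we can therefore take $N\gtrsim K/\tau$. The residual is then $\lesssim R\tau/(nK)\lesssim mR/K$. $\square$

Combining Theorems 2 and 3 gives an exact order outside condition (C).

**Corollary 1.** *If $\kappa=1$, $\tau\ge4$, $\theta\le\sqrt\tau$ and $K_0\le K\le\tau^{10}$, then*
$$\mathcal E_K\asymp\Big(1+\sqrt{\frac{\theta\tau}{\log\tau}}\Big)\frac R{\beta K}.$$

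**Remark 2 (Scope).** When (C) fails and Corollary 1 does not apply, our bounds can differ by a factor up to $\sqrt{\log K}$. We do not determine $\mathcal E_K$ for $K<K_0$. The constants in Theorem 3 are very large, and we do not propose its method for practical use.

## 6 Applications to Concrete Oracles

For a finite sum $G=\frac1n\sum_{i=1}^nG_i$ with $n\ge2$, take $\mathcal D(x,y)=\frac1n\sum_i\|G_ix-G_iy\|^2$. Suppose that $\chi:=\beta/\bar\beta\ge1$; this ratio measures the heterogeneity of the components. All estimators below are initialized exactly.

**(a) Bounded delays.** The consistent and inconsistent delayed oracles satisfy (1) with $\kappa=1$ and with $\Theta=\tau$ or $\hat\Theta=\tau$, respectively [14, Section 4].

**(b) Compression and random aggregation.** Suppose that the oracle returns the mean of stored vectors $g_i^k$, and that for some $\alpha\in(0,1]$,
$$\mathbb E_k\|g_i^k-G_iy^k\|^2\le(1-\alpha)\|g_i^{k-1}-G_iy^k\|^2.$$
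This covers error feedback with contractive compression [16]. It also covers the random aggregation tested numerically in [14], whose delays are unbounded. By Young's inequality, $\Delta_k=\frac1n\sum_i\|g_i^k-G_iy^k\|^2$ satisfies (1) with $\kappa=\alpha/2$, $\hat\Theta=2/\alpha$ and $\tau=1$.

**(c) Recursive variance reduction** [12]. With probability $1/n$, evaluate $Gy^k$. Otherwise, add $G_iy^k-G_iy^{k-1}$ to the previous answer, for a uniformly random $i$. Then $\Delta_k=\|e^k\|^2$ satisfies (1) with $\kappa=1/n$, $\hat\Theta=1$ and $\tau=1$.

| Oracle | $(\kappa,\tau,\theta)$ | Order of $\Lambda$ |
|---|---|---|
| Consistent delays | $(1,\ \tau,\ \tau)$ | $\tau$ |
| Inconsistent delays | $(1,\ \tau,\ \tau\chi)$ | $\tau$ |
| Compression or random aggregation | $(\alpha/2,\ 1,\ 2\chi/\alpha)$ | $\alpha^{-1}\log(2+\chi)$ |
| Variance reduction, $\chi\le n$ | $(1/n,\ 1,\ \chi)$ | $\sqrt{n\chi}$ |

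Every row satisfies (C). Theorem 2 therefore shows that no entry in the last column can be improved using Definition 1 alone. This is a statement about the class of admissible oracles. A particular oracle may allow a faster method through further properties, such as unbiased increments.

## Appendix A: The Proof of Lemma 1

Translate so that $x^0=0$. Write $g^i=Gx^i$, $a=1/(t_i+1)\le1/2$ and $d=g^{i+1}-g^i$. Consider
$$\mathcal L_i:=\frac12\|g^i\|^2+\frac2{\beta t_{i-1}}\langle g^i,x^i\rangle.$$
The update (4) has the two forms
$$x^{i+1}-x^i=-\frac{x^{i+1}}{t_i}-\frac\beta2\hat g^i=-ax^i-(1-a)\frac\beta2\hat g^i.$$
Pair the first with $g^{i+1}$ and the second with $g^i$, and subtract. With $\varrho=t_{i-1}/(t_i+1)$, the result is
$$\mathcal L_{i+1}+2Q_{i+1}=\varrho\mathcal L_i+\frac{1-2a-\varrho}2\|g^i\|^2+\frac12\|d\|^2-\langle d+ag^i,\hat e^i\rangle.$$
We have $\varrho\ge1-\frac32a$, because $t_i-t_{i-1}\le\frac12$. Young's inequality bounds the last term by
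$$\tfrac12\|d\|^2+\tfrac a4\|g^i\|^2+(\tfrac12+a)\|\hat e^i\|^2.$$
Since $\|d\|^2\le Q_{i+1}$, we obtain
$$\mathcal L_{i+1}+Q_{i+1}\le\varrho\mathcal L_i+\|\hat e^i\|^2.$$
Multiply by $\nu_{i+1}=\nu_i/\varrho$, sum, and use (7). This gives $\nu_N\mathbb E\mathcal L_N\le\frac12\|g^0\|^2+S$.

Monotonicity gives $\langle g^N,x^N\rangle\ge-R\|g^N\|$, so that
$$\mathcal L_N\ge\frac14\|g^N\|^2-\frac{4R^2}{\beta^2t_{N-1}^2}.$$
Together with $\|g^0\|\le R/\beta$, this yields
$$\mathbb E\|g^N\|^2\le\frac{16R^2}{\beta^2t_{N-1}^2}+\frac{2R^2}{\beta^2\nu_N}+\frac{4S}{\nu_N}.$$

It remains to bound the weights. First, $\nu_{i_0+1}=(1+1/t_0)^{i_0+1}\ge t_0^2$. For $i>i_0$,
$$\frac{\nu_{i+1}}{\nu_i}=1+\frac3{2t_{i-1}}\ge\frac{t_i^2}{t_{i-1}^2}.$$
Hence $\nu_N\ge t_{N-1}^2$. Finally, $t_{N-1}\ge N/4$ for $N\ge\max\{1,2i_0\}$. $\square$

## Appendix B: The Proof of Lemma 3

### B.1 A supporting lemma

For a finite sequence, let $\operatorname{osc}$ denote its maximum minus its minimum.

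**Lemma 6.** *Let $I>n\ge1$ be integers, let $\gamma>0$, and let $U_i,a_i>0$ for $1\le i\le I$. Suppose that*
$$U_i\ge\gamma\sum_{i-n\le j<l\le i}\frac{a_l}{a_j}U_j\qquad(n<i\le I).$$
*Then $(I-n)\log(\gamma n^2/2)\le n(\operatorname{osc}\log U+\operatorname{osc}\log a)$.*

*Proof.* The sum has at least $n^2/2$ terms. By the arithmetic–geometric mean inequality, $\log(\gamma n^2/2)$ is at most the average, over $0\le l'<j'\le n$, of
$$(\log U_i-\log U_{i-j'})+(\log a_{i-j'}-\log a_{i-l'}).$$
Sum over $i=n+1,\dots,I$. For fixed $j'$ and $l'$, each parenthesis telescopes to at most $n$ differences of terms of its sequence. $\square$

### B.2 Bounding the mean gap

We may assume $J\ge4$. Put $\mu=K/J\ge1$. We must prove that $\mu\gtrsim\Lambda_K$. The assumption $K\ge K_0$ ensures that
$$13\log K\le\kappa K\le\lambda K.$$

Epoch $i$ consists of the steps in $(r_{i-1},r_i]$. Let $a_i$ be its length, and let $V_i$ be the sum of $d_k^2$ over it. Call the epoch *short* if $a_i\le2\mu$. At least $J/2$ epochs are short. By (10) and the Cauchy–Schwarz inequality, every short epoch satisfies
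$$V_i\ge\Gamma u_i/a_i\tag{16}$$
with $\Gamma=1/4$. In Step 3 we will use a larger $\Gamma$.

**Step 1: A growth inequality.** Assume $\kappa<1$, and suppose that (16) holds for all short epochs. We claim that
$$\Gamma\theta\min\{n^2,\ n\tau/\mu\}\le4e^{10n\lambda\mu}\qquad\text{for all integers }1\le n\le J/4.\tag{17}$$

Keep only the short epochs and renumber them in order. Let $i-n\le j<i$, and let $k$ belong to epoch $j$. By (3),
$$w_{r_i-k}\ge\theta\rho^{\,r_i-r_j+2\mu}\min\{r_i-r_j,\tau\}.$$
The sum $\sum_{j<l\le i}a_l$ is at most $r_i-r_j$, and it is also at most $2n\mu$. Therefore
$$\min\{r_i-r_j,\tau\}\ge\min\Big\{1,\frac\tau{2n\mu}\Big\}\sum_{j<l\le i}a_l.\tag{18}$$
Insert these bounds and (16) into $u_i\ge B_{r_i}$. Lemma 6 then applies with
$$U_i=u_i\rho^{-r_i},\qquad\gamma=\Gamma\theta\rho^{2\mu}\min\{1,\tau/(2n\mu)\}.$$
The two oscillations sum to at most $\lambda K+13\log K\le2\lambda K$, and $I-n\ge J/4$. Hence $\log(\gamma n^2/2)\le8n\lambda\mu$, which gives (17).

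**Step 2: For all parameters,**
$$\mu\gtrsim\min\{1/\kappa,\ \sqrt\theta/\kappa,\ \sqrt W\}.\tag{19}$$

If $\lambda\mu>1$, then $2\mu\ge1+1/\lambda\ge1/\kappa$. Otherwise $\lambda\le1$, so $\lambda\le2\kappa$. Take
$$n=\lceil1/(\lambda\mu)\rceil\le2J/(\lambda K)\le J/4.$$
The exponent in (17) is then at most $20$. Thus $\min\{\theta/\lambda^2,\ \theta\tau/\lambda\}\lesssim\mu^2$, which proves (19).

**Step 3: For all parameters,**
$$\mu\gtrsim\min\{\tau,\ \theta/\kappa\}.\tag{20}$$

The right side is at most $\sqrt W$, so (19) settles the case $\theta\le100$. We may therefore assume that $\theta>100$ and $2\mu\le\min\{\tau,\theta/(32\kappa)\}$.

Suppose first that $\kappa>1/2$. Since $w_j\ge\theta$ for $j<\tau$, a short epoch has $u_i\ge\theta V_i\ge\theta u_i/(8\mu)$. This gives (20).

Now let $\kappa\le1/2$. For a short epoch, define $\xi>0$ by $1+\theta a_i/(2\xi)=e^{\theta/32}$. The second bound in (3) gives
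$$\sum_{j<a_i}\frac1{w_j+\xi}\le\frac{2\kappa a_i}\theta+\frac2\theta\log\Big(1+\frac{\theta a_i}{2\xi}\Big)\le\frac18.$$
Apply the Cauchy–Schwarz inequality to the first condition in (10), with weights $w_{r_i-k}+\xi$. We get
$$u_i/4\le(B_{r_i}+\xi V_i)/8\le(u_i+\xi V_i)/8.$$
Thus $V_i\ge u_i/\xi$, which is (16) with $\Gamma\theta=2(e^{\theta/32}-1)$. Inequality (17) with $n=1$ now yields $e^{\theta/32}\le3e^{10\lambda\mu}$. Hence $\mu\gtrsim\theta/\lambda\gtrsim\theta/\kappa$.

**Step 4: The case where (C) holds.** If $\theta\le1$, then $\kappa\tau\le1$, and the minimum in (19) is $\sqrt W$. As $\mu\ge1$, we are done.

Let $\theta>1$. By (C) and (20), we have $\mu\gtrsim\tau$, which suffices when $\kappa=1$. For $\kappa<1$, (19) shows that either $\mu\gtrsim\sqrt W$, and we are done, or $\lambda\mu\gtrsim1$.

In the latter case, use (17) with $n=1$ and $\Gamma=1/4$. Since $\tau\lesssim\mu$, it gives $\theta\tau\lesssim\mu e^{10\lambda\mu}$. Thus $\kappa^2W=\theta\tau\kappa\lesssim e^{11\lambda\mu}$, and so
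$$\log(2+\kappa^2W)\lesssim1+\lambda\mu\lesssim\lambda\mu.$$
Together with $\mu\gtrsim\tau$, this proves $\mu\gtrsim\Lambda$.

**Step 5: The case where (C) fails.** Here $\sqrt W<\tau$, so $\Lambda=1+\sqrt W$. Inequalities (19) and (20) give
$$\mu\kappa\gtrsim\max\{\theta,\sqrt\theta\}.\tag{21}$$
We may assume $\mu\le\tau/4$. Cover $(0,K]$ by at most $3K/\tau$ intervals of length $\tau/2$. One of them contains the endpoints of $I\ge\tau/(6\mu)$ short epochs. Keep only these epochs.

Any two of their steps are less than $\tau$ apart, so the second bound in (3) applies. Repeat the derivation of Step 1 with this bound, replacing $\tau$ by $1/\kappa$ in (18). The recursion in Lemma 6 then holds with
$$U_i=u_i,\qquad\gamma=\frac\theta8\min\Big\{1,\frac1{2n\mu\kappa}\Big\}.$$
Choose $n=\lceil C\mu\kappa/\theta\rceil$ for a large absolute constant $C$. By (21), we have $\gamma n^2/2\ge e$ and $n\lesssim\mu\kappa/\theta$.

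Either $I\le n$, or Lemma 6 gives $I\le n+13n\log K$. In both cases,
$$\frac\tau\mu\lesssim\frac{\mu\kappa}\theta\log K.$$
Hence $\mu\gtrsim\sqrt{W/\log K}$. Together with $\mu\ge1$, this gives $\mu\gtrsim\Lambda_K$. $\square$
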